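# On the Memory Cost of Continual Federated Learning: Uniform Replay Is Nearly Optimal for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual federated learning (CFL) replaces past data by a small memory. The analysis of C-FLAG (Keshri, Shah and Prasad, 2025) assumes that the memory gradient has squared relative bias at most $m<1$, and its rates do not involve the memory size. We determine what this assumption costs for logistic regression with unit-norm features in $\mathbb R^d$ and ridge parameter $1/\kappa$. Up to logarithmic factors, the cost is $\kappa d\min\{d,\kappa\}/m$ bits, or $\kappa\min\{d,\kappa\}/m$ examples, throughout the range $\log(\kappa/m)\lesssim d\lesssim\kappa^2/m$. The bound on bits holds for every kind of memory, including selected examples, distilled examples and curvature summaries. The same memory is needed by any algorithm that reduces the squared gradient of the joint loss by a factor $m$ for every convex future task, whatever its number of rounds. A uniformly sampled buffer, recentred at the previous model, attains both bounds.

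## 1 INTRODUCTION

A learner that meets tasks one after another must decide what to retain of the data it discards. In CFL, this decision is made on edge devices, where storage is scarce. Proposed memories include random replay buffers, selected coresets (Borsos et al., 2020), synthetic examples (Zhao et al., 2021) and curvature summaries (Kirkpatrick et al., 2017).

Keshri et al. (2025) study the replay method C-FLAG, building on the centralized analysis of Han et al. (2023). After $T$ rounds, they state a rate $O(1/\sqrt T)$ for the squared gradient of the past loss. They also state a rate $O(1/T)$ for the loss on the memory and current data together. The quality of the memory enters through their Assumption 2, which bounds the bias $b_i$ of the memory gradient at client $i$:

$$\|b_i(x)\|^2\le m_i\|\nabla f_i(x)\|^2\quad\text{for all }x,\qquad m_i<1 .$$

The buffer size appears in neither rate.

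Consider a network of cameras that train a logistic classifier on frozen features. How much must they store for this assumption to hold? Could another memory or algorithm reach the same accuracy on the *true* joint loss with less? We answer both questions up to logarithmic factors.

**Contributions:** Let $M_\star=\kappa\min\{d,\kappa\}/m$.

- We prove that every memory with relative bias at most $m$ needs $\tilde\Omega(dM_\star)$ bits (Theorem 3). Buffers need $\tilde\Omega(M_\star)$ examples, even if these are synthetic and weighted (Corollary 5).
- We prove the same bound on bits for every learner that reduces the squared joint gradient by a factor $m$, with no assumption on its bias or its updates (Theorem 4).
- We show that $\tilde O(M_\star)$ uniform samples suffice for both guarantees. With them, C-FLAG with one local step converges linearly to the optimal error floor (Theorem 7 and Corollary 8).

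The construction also shows that approximating the logistic loss within $1\pm\epsilon$ at all points takes $\tilde\Omega(d^2/\epsilon^2)$ bits (Corollary 6). For this guarantee, it improves the bound of Dexter et al. (2024) by a factor $d$, up to logarithms.

## 2 PROBLEM FORMULATION

There are $N$ clients with weights $p_i$ summing to one. Each past example has a feature vector of norm at most one and a label in $\{\pm1\}$. We multiply the feature by minus the label and call the result $a$. Let $\nu_i$ be the empirical distribution at client $i$, and let $\nu=\sum_ip_i\nu_i$. The past loss is

$$f(x)=\mathbb E_{a\sim\nu}\log\big(1+e^{\langle a,x\rangle}\big)+\frac\mu2\|x\|^2,\qquad \kappa=1/\mu\ge1 .$$

We write $x^*$ for its minimizer and $\sigma(t)=1/(1+e^{-t})$. As in C-FLAG, the next task starts from $x_0=x^*$. Its loss $g$ is convex and differentiable, and the joint loss is $h=f+g$. Any relative weight between the tasks is absorbed into $g$.

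A **$B$-bit memory** is an arbitrary map from the past data and a random seed to $\{0,1\}^B$. It is computed before $g$ is revealed. The learner keeps the seed and $x^*$ free of charge and has unlimited computation. We consider two guarantees.

**(A) Bounded bias.** The learner produces a vector field $G$ with
$$\|G(x)-\nabla f(x)\|^2\le m\|\nabla f(x)\|^2\quad\text{for all }x .$$

**(B) Joint stationarity.** For every $g$, given a complete description of $g$, the learner produces $\hat x$ with
$$\|\nabla h(\hat x)\|^2\le m\|\nabla h(x^*)\|^2 .$$

A memory *achieves* a guarantee if, for every past dataset, the guarantee holds with probability at least $2/3$. Both are trivial for $m\ge1$, by taking $G=0$ and $\hat x=x^*$.

The lower bounds allow the clients to pool their data, so they constrain the total memory of any federated protocol. With $f=f_i$, guarantee (A) is Assumption 2 of Keshri et al., and the bound applies to that client's memory.

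Fix $\bar m<1$ and let $0<m\le\bar m$. Constants $c,C>0$ depend only on $\bar m$ and may change between occurrences. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(\kappa d/m)$. Put

$$M_\star=\frac{\kappa\min\{d,\kappa\}}{m},\qquad X=\frac{M_\star}{d}=\frac{\kappa^2}{m\max\{d,\kappa\}} .$$

**Assumption 1** (Parameter range). For a sufficiently large $C$, we have $X\ge C$ and $d\ge C\log X$.

For $d\le\kappa$, this allows $\kappa/m$ to grow up to $e^{cd}$.

## 3 THE HARD INSTANCE

We hide random bits in the past data. Every feature is small except for an intercept. A current task with a tiny initial gradient can then move the model far along the small features. At the destination, the derivative in the intercept depends on the hidden bits, and the learner must know this derivative in order to cancel it.

**Parameters.** Let $\omega=1-\sqrt{\bar m}$ and $r=\lfloor(d-2)/3\rfloor$. For an integer $k\ge1$, define

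$$\delta=\frac{2^{-k/2}}{80(k+2)},\qquad \lambda=\frac2\omega\log\frac{15}{\delta},\qquad \Lambda=(2k+3)\lambda,$$

$$R=2\Lambda\sqrt{\max\{d,\kappa\}},\qquad \tau=\frac{\Lambda\sqrt r}{R}\le\frac12,\qquad n=r2^k,\qquad D=r^22^k .$$

Note that $\mu R^2\ge4\Lambda^2$. Lemma 9 in the supplementary chooses $k\le r$ so that

$$\sqrt m\,\mu R\le\frac{\omega\delta}{8},\qquad \frac D{14}-5\ \ge\ \frac{c\,dM_\star}{\log^6X}. \tag{1}$$

**Past data.** Split the coordinates into five groups of sizes $1,r,k,r$ and $d-2r-k-1\ge1$. The first coordinate is the intercept $x_\circ$, with unit vector $e_\circ$ and partial derivative $\partial_\circ$.

A *secret* $z\in\{\pm1\}^D$ consists of vectors $z_{j,u}\in\{\pm1\}^r$, indexed by $j\in[r]$ and $u\in\{0,1\}^k$. Define

$$a^\pm_{j,u}=\Big(\tfrac12,\ \pm\tau e_j,\ \pm\tfrac{\tau}{\sqrt r}u,\ \tfrac{\tau}{\sqrt r}z_{j,u},\ 0\Big).$$

These vectors have squared norm at most $1/4+3\tau^2\le1$. The dataset consists of these $2n$ features and $2n$ copies of $e_\circ$, each taken once with each label. With $\psi(t)=\log(2\cosh(t/2))$, its loss is

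$$f_z(x)=\frac12\psi(x_\circ)+\frac1{4n}\sum_{j,u,\pm}\psi(\langle a^\pm_{j,u},x\rangle)+\frac\mu2\|x\|^2 . \tag{2}$$

This function is even, so $x^*=0$ for every secret. The trained model reveals nothing about $z$.

**Queries.** A query is a tuple $Q=(t,s,q,\ell)$ with $t\in\{-1,\dots,k\}$, $s\in\{0,1\}^r$, $q\in\{0,1\}^k$ and $\ell\in[r]$. Its answer is

$$Y_z(Q)=\frac1{8n}\sum_{j,u}z_{j,u,\ell}\,\mathbf 1\big[\langle q,u\rangle=t+s_j\big].$$

Its location is

$$v_Q=\frac\lambda\tau\big(0,\ -2(t\mathbf 1+s),\ 2\sqrt r\,q,\ \sqrt r\,e_\ell,\ *\big),$$

where the last group is chosen so that $\|v_Q\|=R$. This is possible because the other groups have total squared norm at most $(\lambda/\tau)^2r\,(4(k+1)^2+4k+1)\le R^2$. At this location,

$$\langle a^\pm_{j,u},v_Q\rangle=\lambda\big(\pm2(\langle q,u\rangle-t-s_j)+z_{j,u,\ell}\big). \tag{3}$$

Each of these logits has absolute value between $\lambda$ and $\Lambda$.

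Consider one pair $a^+_{j,u},a^-_{j,u}$. If $\langle q,u\rangle\ne t+s_j$, its two logits have opposite signs, and their contributions to $\partial_\circ f_z$ nearly cancel. Otherwise both logits have the sign of the hidden bit $z_{j,u,\ell}$.

**Current tasks.** Each query defines a convex, 2-smooth quadratic

$$g_Q(x)=\frac\mu2\|x-2v_Q\|^2+\frac12\operatorname{dist}(x,\mathbb Rv_Q)^2 . \tag{4}$$

These tasks do not depend on the secret.

## 4 LOWER BOUND ANALYSIS

Assumption 1 is in force through Corollary 5. All proofs are in the supplementary. The first lemma shows that the answer to a query can be read from the gradient, even far from $v_Q$.

**Lemma 1.** *If $x=\theta v_Q+\xi$ with $\theta\ge\omega/2$ and $\|\xi\|\le2$, then*
$$\big|\partial_\circ f_z(x)-\tfrac12\psi'(x_\circ)-\mu x_\circ-Y_z(Q)\big|\le\delta/8 .$$

Call a set of secrets a *cluster* if $|Y_z(Q)-Y_{z'}(Q)|\le\delta$ for all members $z,z'$ and all queries $Q$. The second lemma shows that clusters are small.

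**Lemma 2.** *A cluster contains at most a fraction $14\cdot2^{-D/14}$ of all secrets. Hence, if $2^B$ clusters cover half of the secrets, then $B\ge D/14-5$.*

Under either guarantee, the secrets that share a memory state essentially form a cluster. This gives the two main results.

**Theorem 3.** *Every $B$-bit memory that achieves* (A) *satisfies*
$$B\ \ge\ \frac{c\,\kappa d\min\{d,\kappa\}}{m\log^6X}.$$

**Theorem 4.** *The same bound holds for every $B$-bit memory that achieves* (B), *even if the current tasks are restricted to the quadratics* (4).

Theorem 3 gives the cost of the hypothesis behind C-FLAG. Theorem 4 shows that changing the hypothesis cannot remove this cost. It covers any number of rounds and local steps, any adaptive learning rates, and any rule for choosing the output.

In particular, take $m=T^{-1/2}$. Within the range of Assumption 1, the guarantee $\|\nabla h(x_T)\|^2\le T^{-1/2}\|\nabla h(x_0)\|^2$ requires $\tilde\Omega(\kappa d\min\{d,\kappa\}\sqrt T)$ bits. The instance does not rely on a large initial gap. For $d\le\kappa$, we have $h(0)-\min h\le g_Q(0)=8\Lambda^2=O(\log^4X)$.

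We next count examples, and consider a learner that only has to succeed on one task fixed in advance.

**Corollary 5.**

1. *A buffer of $M$ past examples, selected by any rule, achieves* (A) *or* (B) *only if $M\ge cM_\star/\log^6X$.*
2. *Suppose* (A) *is achieved by fields of the form*
$$G(x)=\sum_{j=1}^Mw_j\sigma(\langle a_j,x\rangle)a_j+\mu x+v,$$
*with arbitrary $\|a_j\|\le1$, $w_j\in[-1,1]$ and $v\in\mathbb R^d$, all stored exactly. Then $M\ge cM_\star/\log^7(\kappa d/m)$.*
3. *Suppose that, for each fixed dataset and each fixed $g$, the inequality in* (B) *fails with probability at most $\vartheta\in(0,1/3]$. Then $B\ge cM_\star\min\{d,\log(1/\vartheta)\}/\log^6X$.*

Integrating Lemma 1 along the intercept gives a bound for loss values.

**Corollary 6.** *Let $\epsilon\le c$ and $d\ge C\log(1/\epsilon)$, with absolute constants. Suppose a data structure, with probability at least $2/3$, approximates the unregularized logistic loss within $1\pm\epsilon$ at all points. Then it needs $cd^2/(\epsilon^2\log^6(1/\epsilon))$ bits. This holds even if every feature occurs equally often with both labels.*

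## 5 ANCHORED REPLAY: A MATCHING UPPER BOUND

A plain random buffer generally violates (A) at $x^*$, where $\nabla f$ vanishes but the buffer gradient does not. Subtracting the buffer gradient at $x^*$ repairs this. The correction is the control variate of SVRG (Johnson and Zhang, 2013).

**Algorithm 1: Anchored uniform replay**

1. Independently for $j=1,\dots,M$, choose client $i$ with probability $p_i$. That client stores a uniform example $a_j$ from its past data.
2. Round each $a_j$ to a fixed $m/(64\kappa^2)$-net of the unit ball. This takes $O(d\log(2\kappa/m))$ bits per example.
3. On later tasks, use the memory gradient
$$\nabla f^\dagger(x)=\frac1M\sum_{j=1}^M\big[\sigma(\langle a_j,x\rangle)-\sigma(\langle a_j,x^*\rangle)\big]a_j+\mu(x-x^*).$$

Client $i$ stores $p_iM$ examples on average, and no example leaves its client. The field in step 3 is the gradient of a $\mu$-strongly convex function $f^\dagger$.

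**Theorem 7.** *Let $d\ge1$, $\kappa\ge1$, $0<m<1$ and $M\ge CM_\star\log(2\kappa/m)$, with $C$ absolute. With probability at least $2/3$, for all $x\ne x^*$,*
$$\|\nabla f^\dagger(x)-\nabla f(x)\|\le\frac{\sqrt m}{2}\cdot\frac{\langle\nabla f(x),x-x^*\rangle}{\|x-x^*\|}. \tag{5}$$

Inequality (5) implies (A) by Cauchy–Schwarz. Its stronger form lets us add any convex task.

**Corollary 8.** *Suppose* (5) *holds. For every convex differentiable $g$ and every $x$,*
$$\|\nabla h(x)\|\le2\|\nabla f^\dagger(x)+\nabla g(x)\|+\sqrt m\,\|\nabla h(x^*)\| .$$
*Thus the minimizer of $f^\dagger+g$ satisfies* (B). *If $f^\dagger+g$ is $L$-smooth, then C-FLAG with this memory gradient, one local step, constant rates $\alpha=\beta=1/L$ and $x_0=x^*$ satisfies*
$$\|\nabla h(x_T)\|\le\big(2(1-\mu/L)^T+\sqrt m\big)\|\nabla h(x_0)\| .$$

Both guarantees are therefore achieved with $O(dM_\star\log^2(2\kappa/m))$ bits. Under Assumption 1, the optimal floor for the squared relative gradient with $M$ stored examples is $\kappa\min\{d,\kappa\}/M$, up to logarithms.

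## 6 RELATED WORKS AND DISCUSSIONS

**Memory in Continual Learning:** Knoblauch et al. (2020) argue that optimal continual learning requires perfect memory. Chen et al. (2022) prove that memory must grow linearly with the number of tasks in a PAC model. The preprint *Information Required to Preserve Past Learning* gives memory bounds for other structured task families. Our bounds concern two tasks and a standard loss, and determine the joint dependence on dimension, regularization and accuracy.

**Sketches and Coresets:** Munteanu et al. (2018) show that unregularized logistic loss has no small coresets in general, and introduce a complexity measure under which it does. When this measure is constant, Mai et al. (2021) construct coresets of $\tilde O(d/\epsilon^2)$ examples, and Dexter et al. (2024) prove a lower bound of $\tilde\Omega(d/\epsilon^2)$ bits. The measure equals one on our datasets. Corollary 6 thus supplies the factor $d$ between examples and bits when correctness is required at all points.

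Quadratic losses behave differently. Least squares has exact coresets of size $O(d^2)$ (see Jubran et al., 2019), and a rounded Hessian gives (5) with $\tilde O(d^2)$ bits. For $d\le\kappa$, logistic loss needs about $\kappa/m$ times more. Storing even the full Hessian or Fisher matrix at logarithmic precision is therefore insufficient.

**Origins of the Techniques:** Decoding by the Hadamard transform follows Dwork and Yekhanin (2008). Li et al. (2021) use Fourier analysis on the cube for sketching lower bounds. Attaching secret bits to rows and combining independent blocks follows Liberty et al. (2016). Our additions are the two-scale logistic instance, which produces the factor $\kappa$, and the tasks (4), which force every approximate stationary point to answer a query.

The upper bound uses standard concentration arguments, related to those of Foster et al. (2018) for gradients and Hendrikx et al. (2020) for Hessians. Lin et al. (2024) previously used SVRG-type corrections in replay.

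**Comparison with C-FLAG:** The bias condition of Keshri et al. comes from Ajalloeian and Stich (2020). Recent lower bounds for biased oracles take the error level as given and count queries (Shyam and Bullins, 2026; Vasin and Gasnikov, 2026). We count the memory needed to attain that level. The C-FLAG proof also uses unbiasedness of the buffer gradient, which holds at a fixed point but need not hold at iterates that depend on the buffer. Theorem 7 avoids this step by holding at all points simultaneously.

## 7 CONCLUSIONS AND FUTURE WORK

For regularized logistic regression, bounded bias and joint stationarity have the same memory cost up to logarithms, and anchored uniform replay attains it. The lower bounds carry over to every smooth non-convex class that contains this model.

The results are worst-case, so selection or distillation may still help on particular datasets. The upper bound does not cover general neural networks. We leave open the exact logarithmic factors, the parameters outside Assumption 1, and a matching upper bound for Corollary 5(3) at constant failure probability.

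---

# Supplementary Material

## 1 PROOFS AND EXTENDED DISCUSSIONS

We use volumetric net bounds, Gaussian symmetrization, and the inequalities of Hoeffding, Bernstein, McDiarmid and Sudakov–Fernique in their textbook forms (Vershynin, 2018). We also use

$$\psi'(t)=\sigma(t)-\tfrac12=\tfrac12\tanh\tfrac t2,\qquad |\psi'(t)-\tfrac12\operatorname{sign}t|\le e^{-|t|},\qquad 0\le\sigma'\le\tfrac14,\qquad |\sigma''|\le\tfrac1{10}.$$

Differentiating (2) gives

$$\partial_\circ f_z(x)=\frac12\psi'(x_\circ)+\mu x_\circ+\frac1{8n}\sum_{j,u,\pm}\psi'(\langle a^\pm_{j,u},x\rangle). \tag{6}$$

### 1.1 Essential Lemmas and Proofs

**Lemma 9.** *Under Assumption 1, there is an integer $1\le k\le r$ satisfying* (1).

*Proof.* Since $\sqrt m\,\mu R=2\Lambda/\sqrt X$, the first inequality in (1) is equivalent to

$$256\Lambda^2/(\omega\delta)^2\le X. \tag{7}$$

We have $\Lambda=O(k^2)$ and $\delta^{-2}=O(k^22^k)$. The left side of (7) is therefore at most $C_1k^62^k$ for some $C_1=C_1(\bar m)\ge1$.

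Let $k$ be the largest positive integer with $C_1k^62^k\le X$. It exists because $X\ge C$. Then $k\le\log_2X\le r$, and maximality gives $2^k\ge cX/\log^6X$. Hence $D\ge cd^2X/\log^6X$. Finally, $D/14-5\ge D/28$ because $d$ exceeds a large constant. ∎

**Proof of Lemma 1.** By (3), each logit at $x$ has the same sign as at $v_Q$. Its absolute value is at least $\omega\lambda/2-2=\log(15/\delta)-2>0$. Replacing $\psi'$ by $\frac12\operatorname{sign}$ in the last term of (6) therefore changes that term by at most

$$\frac{2n}{8n}\cdot\frac{e^2\delta}{15}\le\frac\delta8 .$$

For an integer $p$ and a bit $\beta\in\{\pm1\}$,

$$\tfrac12\operatorname{sign}(2p+\beta)+\tfrac12\operatorname{sign}(-2p+\beta)=\beta\,\mathbf 1[p=0].$$

After the replacement, the last term of (6) thus equals $Y_z(Q)$. ∎

**Proof of Lemma 2.** Define an orthogonal map on $\mathbb R^D$ by

$$\hat z_{j,q,\ell}=2^{-k/2}\sum_u(-1)^{\langle q,u\rangle}z_{j,u,\ell}.$$

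Since $\langle q,u\rangle-s_j\in\{-1,\dots,k\}$, we have

$$\sum_{t=-1}^k(-1)^tY_z(t,s,q,\ell)=\frac1{8r2^{k/2}}\sum_j(-1)^{s_j}\hat z_{j,q,\ell}.$$

Fix $z'$ in a cluster $\mathcal Z$, and let $z\in\mathcal Z$. For each $(q,\ell)$, choose $s$ so that $(-1)^{s_j}(\hat z_{j,q,\ell}-\hat z'_{j,q,\ell})\ge0$ for all $j$. The identity gives

$$\sum_j|\hat z_{j,q,\ell}-\hat z'_{j,q,\ell}|\le8r2^{k/2}(k+2)\delta=r/10 .$$

Summing over $(q,\ell)$ yields $\|\hat z-\hat z'\|_1\le D/10$.

Let $W=\{\xi\in(-1,1)^D:\|\xi\|^2\le0.36D\}$. A uniform point of the cube has expected squared norm $D/3$. Markov's inequality therefore gives $\operatorname{vol}W\ge\frac2{27}2^D\ge2^D/14$. For $\xi\in W$, we have $\|\hat\xi\|_1\le\sqrt D\|\xi\|\le0.6D$.

The sets $z+W$, for $z\in\mathcal Z$, are disjoint. Their images under the orthogonal map lie in the $\ell_1$ ball of radius $0.7D$ around $\hat z'$. That ball has volume $(1.4D)^D/D!\le(1.4e)^D$. Consequently,

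$$|\mathcal Z|/2^D\le14\,(0.35e)^D\le14\cdot2^{-D/14}.$$

The covering statement follows from $\log_228<5$. ∎

Let $Z$ be the $n\times r$ matrix with rows $z_{j,u}$. Call $z$ *regular* if $\|Z\|_{\rm op}\le7\sqrt n$.

**Lemma 10.** *At least $5/6$ of all secrets are regular. For regular $z$ and any $x=v_Q+\rho e_\circ$, the component of $\nabla f_z(x)$ orthogonal to $e_\circ$ has norm at most $2\mu R$.*

*Proof.* The operator norm of $Z$ is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. These nets have at most $9^n$ and $9^r\le9^n$ points. For uniform $z$, Hoeffding's inequality and $n\ge2$ give

$$\Pr\big(\|Z\|_{\rm op}>7\sqrt n\big)\le9^{2n}e^{-49n/8}\le1/6 .$$

Now let $z$ be regular and let $\phi\perp e_\circ$ be a unit vector. Bounding the second, third and fourth coordinate groups separately by Cauchy–Schwarz,

$$\frac1{2n}\sum_{j,u,\pm}|\langle a^\pm_{j,u},\phi\rangle|\le\frac{\tau}{\sqrt r}\big(1+\sqrt k+7\big)=\frac{(8+\sqrt k)\Lambda}{R}.$$

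Since $|\psi'|\le1/2$, we obtain

$$|\langle\nabla f_z(x),\phi\rangle|\le\mu R+\frac{(8+\sqrt k)\Lambda}{4R}\le2\mu R,$$

where the last step uses $\mu R^2\ge4\Lambda^2$ and $\Lambda\ge2k+3$. ∎

**Lemma 11.** *Let $z,z'$ be regular, and let $G,G'$ satisfy* (A) *for $f_z,f_{z'}$ respectively. Suppose $\|G(x)-G'(x)\|\le\zeta:=\omega\delta/4$ whenever $\|x\|\le R+2$. Then $|Y_z(Q)-Y_{z'}(Q)|\le\delta$ for every $Q$.*

*Proof.* Consider $x=v_Q+\rho e_\circ$ with $|\rho|\le2$. The last term of (6) has absolute value at most $1/8$, while $\frac12\psi'(2)=\frac14\tanh1>1/8$. Hence $\partial_\circ f_z+\partial_\circ f_{z'}$ is positive at $\rho=2$ and negative at $\rho=-2$.

Choose $\rho$ at which this sum vanishes, and put $\eta=\partial_\circ f_z(x)=-\partial_\circ f_{z'}(x)$. By Lemma 10, both gradients at $x$ have norm at most $|\eta|+2\mu R$. Guarantee (A) gives

$$2|\eta|\le\|\nabla f_z(x)-\nabla f_{z'}(x)\|\le\zeta+2\sqrt m\,(|\eta|+2\mu R).$$

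Using $1-\sqrt m\ge\omega$ and (1), we get $2|\eta|\le3\delta/4$. Applying Lemma 1 to both secrets gives $|Y_z(Q)-Y_{z'}(Q)|\le2|\eta|+\delta/4\le\delta$. ∎

**Lemma 12.** *Let $h=f_z+g_Q$. If $\|\nabla h(x)\|^2\le m\|\nabla h(0)\|^2$, then*
$$\hat Y(x):=-\tfrac12\psi'(x_\circ)-(1+2\mu)x_\circ$$
*satisfies $|\hat Y(x)-Y_z(Q)|\le\delta/2$.*

*Proof.* We have $\nabla h(0)=-2\mu v_Q$. By (1),

$$\|\nabla h(x)\|\le2\sqrt m\,\mu R\le\delta/4 .$$

Write $x=\theta v_Q+\xi$ with $\xi\perp v_Q$, and let $U=\nabla f_z(x)-\mu x$. By (2) and (3), $\|U\|\le1/2$ and $|\langle U,v_Q\rangle|\le\Lambda/4$. Moreover,

$$\nabla h(x)=U+2\mu(\theta-1)v_Q+(1+2\mu)\xi .$$

Projecting orthogonally to $v_Q$ gives $\|\xi\|\le1/2+\delta/4\le1$. Taking the inner product with $v_Q$ gives

$$|\theta-1|\le\sqrt m+\frac{\Lambda}{8\mu R^2}\le1-\omega+\frac1{32\Lambda}\le1-\frac\omega2 .$$

Thus Lemma 1 applies at $x$. Since $v_Q$ has zero intercept, $\partial_\circ g_Q(x)=(1+\mu)x_\circ$. It follows that

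$$|Y_z(Q)-\hat Y(x)|\le|\partial_\circ h(x)|+\delta/8\le\delta/2. \qquad\blacksquare$$

### 1.2 Proofs of the Lower Bounds

**Proof of Theorem 3.** By averaging, we can fix all randomness so that (A) holds for at least $2/3$ of the secrets. By Lemma 10, at least half of all secrets are both successful and regular. Group these by memory state.

Since $x^*=0$ for every secret, all members of a group have the same field $G$. By Lemma 11, each group is a cluster. There are at most $2^B$ groups, so Lemma 2 and (1) give the bound. ∎

**Proof of Theorem 4.** Fix all randomness so that, for at least $2/3$ of the secrets, (B) holds for every task $g_Q$. Group the successful secrets by memory state.

Within a group, the learner returns the same point $\hat x_Q$ on task $g_Q$. By Lemma 12, every member has $Y_z(Q)$ within $\delta/2$ of $\hat Y(\hat x_Q)$. Each group is therefore a cluster, and Lemma 2 and (1) give the bound. ∎

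**Proof of Corollary 5.**

*(1)* Over all secrets, a buffer slot has at most $4r2^{k+r}+3\le2^d$ possible contents, counting an empty slot. On the hard instances, the buffer is thus a memory of $dM$ bits. Theorems 3 and 4 apply.

*(2)* We may assume $M\le M_\star$. On a successful hard instance, (A) forces $G(0)=0$, so

$$G(x)=\sum_jw_j\psi'(\langle a_j,x\rangle)a_j+\mu x .$$

For $\|x\|\le R+2$, the map $a\mapsto\psi'(\langle a,x\rangle)a$ on the unit ball is bounded by $1/2$. It is also Lipschitz with constant $\frac12+\frac{R+2}4\le\frac{R+2}2$.

Partition $[-1,1]$ into intervals of length at most $\zeta/M$. Partition the unit ball into cells of diameter at most $\zeta/(M(R+2))$. If two buffers have the same pattern of intervals and cells, their fields differ by at most $\zeta/2+\zeta/2$ on $\|x\|\le R+2$. The logarithm of the number of patterns is $O(Md\log(\kappa d/m))$.

Fix the randomness as in Theorem 3, and group the successful regular secrets by pattern. By Lemma 11, each group is a cluster. Lemma 2 and (1) finish the proof.

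*(3)* Store $J$ independent copies of the memory, with $J$ odd. For each query $Q$, run every copy on $g_Q$ and take the median of the estimates from Lemma 12. This median errs by more than $\delta/2$ with probability at most

$$(4\vartheta(1-\vartheta))^{J/2}\le\vartheta^{J/20}.$$

There are $(k+2)r2^{r+k}\le4^d$ queries. For some $J=O(1+d/\log(1/\vartheta))$, all medians are therefore accurate with probability at least $2/3$. Grouping as in Theorem 4 gives $JB\ge D/14-5$, and (1) proves the claim. ∎

**Proof of Corollary 6.** Take $m=\bar m=1/4$ and choose $\kappa\ge1$ so that $X=\epsilon^{-2}$. Assumption 1 holds, and (7) gives $\epsilon\Lambda\le\delta/16$.

Let $F_z(x)=f_z(x)-\frac\mu2\|x\|^2$ be the unregularized loss. Integrating Lemma 1 from $v_Q$ to $v_Q+2e_\circ$ gives

$$\Big|F_z(v_Q+2e_\circ)-F_z(v_Q)-\tfrac12\big(\psi(2)-\psi(0)\big)-2Y_z(Q)\Big|\le\delta/4 .$$

Both loss values are at most $\Lambda$, because $\psi(t)\le|t|/2+\log2$. The data structure therefore determines every $Y_z(Q)$ within $\epsilon\Lambda+\delta/8\le\delta/2$. Group the secrets as in Theorem 4, and use $dM_\star=d^2/\epsilon^2$. ∎

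### 1.3 Proofs of the Upper Bounds

**Proof of Theorem 7.** We first treat the unrounded sample. For $y=x-x^*$, define

$$\Delta_a(y)=\sigma(\langle a,x^*+y\rangle)-\sigma(\langle a,x^*\rangle).$$

Since $\nabla f(x^*)=0$, we have $\nabla f(x)=\mathbb E[\Delta_a(y)a]+\mu y$. The bias is

$$b(y)=\frac1M\sum_j\Delta_{a_j}(y)a_j-\mathbb E[\Delta_a(y)a].$$

Put $\Phi(y)=\langle\nabla f(x),y\rangle/\|y\|$ and $\Phi(0)=0$. Since $0\le\sigma'\le1/4$, we have $\Delta_a(y)^2\le\frac14\Delta_a(y)\langle a,y\rangle$. Hence

$$\Phi(y)\ge\mu\|y\|,\qquad |\Delta_a(y)|\le\min\{1,\|y\|/4\},\qquad \mathbb E\Delta_a(y)^2\le\|y\|\Phi(y)/4. \tag{8}$$

Set $\varepsilon=\sqrt m/8$, $R_0=\varepsilon\mu$ and $R_1=\kappa/\varepsilon$. Steps 1 and 2 show that, with probability at least $2/3$,

$$\|b(y)\|\le2\varepsilon\Phi(y)\quad\text{whenever }R_0\le\|y\|\le R_1. \tag{9}$$

*Step 1: the case $d\le\kappa$.* Fix $y\ne0$ and a unit vector $\phi$. By (8), the variables $\Delta_{a_j}(y)\langle a_j,\phi\rangle$ have variance at most $\|y\|\Phi(y)/4$. They deviate from their mean by at most $\|y\|/2$. Bernstein's inequality gives

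$$\Pr\big(\langle b(y),\phi\rangle>\varepsilon\Phi(y)/2\big)\le\exp\Big(-\frac{M\varepsilon^2\Phi(y)}{4\|y\|}\Big)\le e^{-M\varepsilon^2\mu/4}.$$

Take a $1/2$-net of the unit sphere and an $\varepsilon\mu R_0$-net of the shell in (9). Their sizes are at most $5^d$ and $(3\kappa^3/\varepsilon^3)^d$. Since $M\ge C\kappa d\log(2\kappa/m)/m$, a union bound gives $\|b\|\le\varepsilon\Phi$ on the second net with probability at least $2/3$.

The map $b$ is $1/2$-Lipschitz. The function $\Phi$ is 3-Lipschitz, because away from zero

$$\|\nabla\Phi(y)\|\le\|\nabla^2f(x)\|+\|\nabla f(x)\|/\|y\|\le2(1/4+\mu).$$

Every $y$ in the shell therefore satisfies

$$\|b(y)\|\le\varepsilon\Phi(y)+(3\varepsilon+\tfrac12)\varepsilon\mu R_0\le2\varepsilon\Phi(y).$$

*Step 2: the case $d>\kappa$.* Let $S_\rho=\sup_{\|y\|\le\rho}\|b(y)\|$, and let $\gamma_j,\gamma'_j$ be independent standard Gaussians. Symmetrization gives

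$$\mathbb ES_\rho\le\frac{\sqrt{2\pi}}M\,\mathbb E\sup_{\|y\|\le\rho,\ \|\phi\|\le1}\sum_j\gamma_j\Delta_{a_j}(y)\langle a_j,\phi\rangle .$$

On this index set,

$$\big(\Delta_a(y)\langle a,\phi\rangle-\Delta_a(y')\langle a,\phi'\rangle\big)^2\le\tfrac18\big(\langle a,y-y'\rangle^2+\rho^2\langle a,\phi-\phi'\rangle^2\big).$$

Conditionally on the sample, apply Sudakov–Fernique with the comparison process

$$8^{-1/2}\sum_j\big(\gamma_j\langle a_j,y\rangle+\rho\gamma'_j\langle a_j,\phi\rangle\big).$$

Its expected supremum is at most $2\rho\sqrt{M/8}$, so $\mathbb ES_\rho\le2\rho/\sqrt M\le\varepsilon\mu\rho/2$.

Changing one sample changes $S_\rho$ by at most $\rho/(2M)$. McDiarmid's inequality therefore gives

$$\Pr(S_\rho>\varepsilon\mu\rho)\le e^{-2M\varepsilon^2\mu^2}.$$

Take a union bound over the $O(\log(2\kappa/m))$ radii $\rho=2^iR_0\le2R_1$ with $i\ge0$. The total failure probability is at most $1/3$, since $M\ge C\kappa^2\log(2\kappa/m)/m$. Every $y$ in the shell has such a radius in $[\|y\|,2\|y\|)$. Together with (8), this proves (9).

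*Step 3: points outside the shell.* If $\|y\|\ge R_1$, then $\|b(y)\|\le2\le2\varepsilon\Phi(y)$.

If $0<\|y\|<R_0$, put $y'=R_0y/\|y\|$. Taylor's theorem and $|\sigma''|\le1/10$ give

$$\big|\Delta_a(y)/\|y\|-\Delta_a(y')/R_0\big|\le R_0/10 .$$

Consequently,

$$\frac{\|b(y)\|}{\|y\|}\le\frac{\|b(y')\|}{R_0}+\frac{R_0}5,\qquad \frac{\Phi(y')}{R_0}\le\frac{\Phi(y)}{\|y\|}+\frac{R_0}{10}.$$

Applying (9) at $y'$ gives $\|b(y)\|\le2\varepsilon\Phi(y)+R_0\|y\|\le3\varepsilon\Phi(y)$.

*Step 4: rounding.* Stationarity of $x^*$ gives $\|x^*\|\le\kappa$. Rounding moves each example by at most $m/(64\kappa^2)=\varepsilon\mu/R_1$. We use the identity

$$\Delta_a(y)a=\int_0^1\sigma'(\langle a,x^*+ty\rangle)\,aa^\top y\,dt .$$

For $\|y\|\le R_1$, rounding changes this vector by at most

$$\frac{\varepsilon\mu}{R_1}\Big(\frac12+\frac{\kappa+R_1}{10}\Big)\|y\|\le\varepsilon\mu\|y\|\le\varepsilon\Phi(y).$$

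For $\|y\|\ge R_1$, the bound $\|b(y)\|\le2$ also holds for the rounded sample. The bias is therefore at most $4\varepsilon\Phi(y)=\frac{\sqrt m}2\Phi(y)$ everywhere. ∎

**Proof of Corollary 8.** Note that $\nabla h(x^*)=\nabla g(x^*)$ and $\nabla f^\dagger(x^*)=0$. The first claim is thus immediate at $x=x^*$. For $y=x-x^*\ne0$, convexity of $g$ gives

$$\langle\nabla f(x),y\rangle\le\langle\nabla h(x)-\nabla h(x^*),y\rangle\le\big(\|\nabla h(x)\|+\|\nabla h(x^*)\|\big)\|y\| .$$

Let $h^\dagger=f^\dagger+g$. By (5),

$$\|\nabla h(x)\|\le\|\nabla h^\dagger(x)\|+\tfrac{\sqrt m}2\big(\|\nabla h(x)\|+\|\nabla h(x^*)\|\big).$$

Rearranging and using $m<1$ proves the first claim.

With one local step and $\alpha=\beta=1/L$, the server update of C-FLAG is

$$x_{t+1}=x_t-\nabla h^\dagger(x_t)/L .$$

Since $h^\dagger$ is $\mu$-strongly convex and $L$-smooth, this map is a contraction with factor $1-\mu/L$. As $\nabla h^\dagger(x_t)=L(x_t-x_{t+1})$, we obtain

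$$\|\nabla h^\dagger(x_T)\|\le(1-\mu/L)^T\|\nabla h^\dagger(x_0)\|=(1-\mu/L)^T\|\nabla h(x_0)\| .$$

Substituting into the first claim completes the proof. ∎
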